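\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cF}{\mathcal F}\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}\newcommand{\cL}{\mathcal L}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\OO}{\mathbb O}
\newcommand{\RR}{\mathbb R}\newcommand{\one}{\mathbf 1}
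\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\head}[1]{\vspace{5pt}\noindent\textbf{#1}}

\title{Posterior Sampling for Competitive RL against an Informed Opponent:
Two Readings Suffice and One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies adversarial learning in zero-sum partially observable Markov games (POMGs) in which the opponent sees the hidden state. Known polynomial regret bounds for weakly revealing POMGs against arbitrary opponents need the opponent's information to reach the learner, either during play or in a replay. We assume neither. The transitions and the sensor are unknown, the state is never disclosed, and the opponent follows arbitrary history-dependent policies. We show that if the learner receives two independent readings of a weakly revealing sensor at each step, taken after the opponent has moved, then a model-based posterior sampling algorithm has regret $\mathrm{poly}\cdot\sqrt T$ against the Nash value over $T$ episodes. With one reading, every algorithm can be forced to suffer linear regret for exponentially many episodes, even when the transitions are known and all actions are public. Two readings need not identify the model or even its Nash value. Their role is to give each candidate model a state decoder whose mean remains nonnegative when that model is wrong. The guarantee holds for every class with such decoders, including known sensors, fog-of-war sensors with unknown detection rates, and Gaussian sensors with unknown separated means.
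\end{abstract}

\section{Introduction}

Many applications of competitive reinforcement learning (RL) involve a player who knows something that the other does not. An intruder knows which machines are compromised while the defender sees noisy alerts, and a card player knows her own hand. Such games have been studied at length when the rules are known \citep{aumann1995,renault2006,horak2023}.

When the rules must be learned, the main tractable model is the weakly revealing partially observable Markov game (POMG), in which the distribution of the observation determines the distribution of the state. \citet{liu2022sample} obtain sublinear regret against an arbitrary opponent if the learner watches a replay of the opponent's observations and actions after each episode. Without replays they prove an exponential lower bound, under a revealing condition on the players' joint observation. \citet{qiu2023} develop posterior sampling for POMGs with $\sqrt T$ adversarial regret, in a model where both players see the same history.

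In both positive results the learner eventually sees everything on which the opponent acted. The opponent's policy is then a common factor in the probability of the data and cancels from likelihood ratios. If the opponent acts on the hidden state, this factor sits inside the sum over state sequences, and a model of the game no longer assigns a likelihood to the data. This leads to the following question.

\begin{center}
\emph{Can a learner attain the Nash value of an unknown POMG\\ against an opponent who sees the hidden state and never discloses it?}
\end{center}

There are three obstacles. First, the likelihood has to be replaced. Second, the Nash value now depends on the latent states themselves. Two models can agree on all data generated by uninformed players and still offer different options to an informed one. Third, the opponent need not display its options. It may play badly on purpose, so an observed payoff places only an inequality constraint on the model, and such constraints can remove models one small neighborhood at a time.

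\head{Contributions.}
\textbf{(1)} We introduce a condition on the model class, the existence of \emph{positive decoders}. It holds whenever an unknown weakly revealing sensor is read twice, and for several common sensors that are read once.
\textbf{(2)} Under this condition we give a posterior sampling algorithm with $\sqrt T$ regret and polynomial dependence on all other parameters (Theorem~\ref{thm:main} and Corollary~\ref{cor:two}). The opponent's actions may be hidden as well, provided the sensor is revealing for the pair formed by the state and the opponent's action.
\textbf{(3)} We prove that with one reading the regret can be linear for exponentially many episodes (Theorem~\ref{thm:lower}(a)). Thus two is exactly the number of readings that the weakly revealing condition requires.
\textbf{(4)} We show that the readings must be unknown to the opponent when it moves (Theorem~\ref{thm:lower}(b)), and that the benchmark cannot be raised to reflect unknown gaps in the opponent's information (Proposition~\ref{prop:benchmark}).
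To our knowledge, Corollary~\ref{cor:two} is the first polynomial regret bound for weakly revealing POMGs against an arbitrary privately informed opponent that uses no replays. The results are statistical, and we do not claim that the algorithm is computationally efficient.

\head{Related Works.}
The closest works are \citet{liu2022sample} and \citet{qiu2023}, which build on the single-agent theory of \citet{jin2020}, \citet{liu2022when} and \citet{zhong2022}. \citet{arora2026} studies policy regret in POMGs against a structured class of adversaries. Methods for extensive-form games need no replays, but their regret scales with the number of information sets \citep{kozuno2021}, which is exponential in the horizon here. For fully observable games with hidden opponent actions, \citet{tian2021} prove $T^{2/3}$ regret and \citet{liu2026} prove $\sqrt T$ regret. \citet{appel2025} give a general theory for models that specify a convex set of outcome distributions, including sets defined by unknown linear equations. Positive decoders serve to bring our problem into a linear regime of this kind.

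Several of our tools are borrowed. The optimistic tilt of the posterior is from \citet{zhang2022} and \citet{agarwal2022}. Posteriors built from squared moment conditions go back to \citet{chernozhukov2003}. Playing a hypothesis until it is refuted, and counting refutations by a rank argument, follows \citet{jiang2017}, \citet{dong2020} and \citet{du2021}. Vectors of state-wise guarantees are standard for games with one informed player \citep{horak2023}, and the term ``gift'' for an opponent's mistake is from \citet{ganzfried2015}. Evaluating latent value functions through a proxy observation is used in confounded policy evaluation \citep{tennenholtz2020} and in the link functions of \citet{uehara2022}. Those methods evaluate equations. The Bellman relation of a game is an inequality, and our new step is to preserve its sign under a wrong model. Finally, three independent readings identify a mixture with linearly independent components, whereas two in general do not \citep{allman2009,vandermeulen2019}. Our argument does not pass through identification.

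\head{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\|w\|_\Sigma^2=w^\top\Sigma w$. Total variation distance takes values in $[0,1]$. The notation $\tilde O$ hides logarithmic factors.

\section{Problem Setup}\label{sec:setup}

\head{POMG with an Informed Opponent.}
The game has horizon $H$, a finite state space $\cS$, and finite action spaces $\cA$ for the learner and $\cB$ for the opponent, of sizes $S,A,B$. Let $\cX=\cS\times\cB$ and $x_h=(s_h,b_h)$. The initial state is $s_1\sim\mu$, and step $h\in[H]$ proceeds as follows.
\begin{enumerate}\itemsep0pt
\item The opponent chooses $b_h$, knowing $s_h$ and all earlier states, actions and readings.
\item A reading $y_h\sim\OO_h(\cdot\,|\,x_h)$ is drawn from a measurable space $\cY$. It determines an observation $o_h=\psi(y_h)$ in a finite set $\cO$, where $\psi$ is known.
\item The learner chooses $a_h\sim\pi_h(\cdot\,|\,\tau_{h-1},o_h)$, where $\tau_h=(o_1,a_1,\dots,o_h,a_h)$.
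\item The next state is $s_{h+1}\sim\PP_h(\cdot\,|\,x_h,a_h)$.
\end{enumerate}
The learner's data from the episode are $\cD=(\tau_H,y_1,\dots,y_H)$. Her payoff is a known function $R(\tau_H)\in[0,1]$, such as a normalized sum of stage rewards. When $\cY$ is finite one can take $\psi$ to be the identity. Her policy $\pi$ belongs to a fixed nonempty compact set $\Pi$, which specifies the part of the current observation that she may use.

\head{Public and Hidden Actions.}
Two cases are of main interest. In each, $\cZ$ denotes the input space of the sensor.
\begin{itemize}\itemsep0pt
\item With \emph{public actions}, $\cZ=\cS$. The reading consists of the output of a sensor applied to $s_h$, together with $b_h$. The set $\Pi$ consists of the policies that do not use $b_h$ at step $h$, so moves are simultaneous. This is the POMG of \citet{qiu2023}, except that the opponent sees the state in place of the current observation.
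\item With \emph{hidden actions}, $\cZ=\cX$, and the learner sees $b_h$ only through the sensor. If $\Pi$ consists of the policies that do not use $o_h$ at step $h$, then the opponent knows everything on which the learner acts, as in the one-sided games of \citet{horak2023}.
\end{itemize}
A sensor with $O$ output symbols is \emph{$\alpha$-weakly revealing} if, at each step, its $O\times|\cZ|$ matrix $\OO^0_h$ has $|\cZ|$-th singular value at least $\alpha$. It is \emph{read twice} if $y_h$ contains two outputs drawn independently from the same column of $\OO_h^0$.

\head{Function Approximation.}
The learner is given a class $\cF$ of models $f=(\mu_f,\PP_f,\OO_f)$ that contains the true model $f^*$. Let $V_f^{\pi,\nu}$ be the expected payoff in model $f$ when the opponent uses policy $\nu$. Set
\[
V_f^*=\max_{\pi\in\Pi}\min_\nu V_f^{\pi,\nu},
\]
and let $\pi_f$ attain the maximum. In the two cases above, $V_f^*$ is the Nash value, by the minimax theorem for games with perfect recall. All objects indexed by $f$ are taken to be measurable in $f$.

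\head{Adversarial Learning.}
In episode $t$ the learner picks $\pi^t$. The opponent then picks $\nu^t$, knowing $f^*$, $\pi^t$ and the entire past. The learner sees only the data $\cD^t$. Her regret is
\[
\reg(T)=\sum_{t=1}^T\big[V^*_{f^*}-V_{f^*}^{\pi^t,\nu^t}\big].
\]

\section{Model-Based Posterior Sampling against an Informed Opponent}\label{sec:alg}

The algorithm replaces the likelihood by a statistic that tests a model without reference to the opponent's policy. It is built from the following objects.

\begin{definition}[Positive Decoders]\label{def:pos}
The class $\cF$ has \emph{positive decoders of norm $\kappa$} if for every $f\in\cF$ and $h\in[H]$ there is a function $L_{f,h}:\cX\times\cY\to\RR$ with $\sum_{x}|L_{f,h}(x,y)|\le\kappa$ for all $y$, such that for all $x,x'\in\cX$,
\begin{align}
\int L_{f,h}(x',y)\,\OO_{f,h}(\mathrm dy\,|\,x)&=\one\{x'=x\},\label{eq:unbiased}\\
\int L_{f,h}(x',y)\,\OO_{f',h}(\mathrm dy\,|\,x)&\ge0\qquad\text{for every }f'\in\cF.\label{eq:positive}
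\end{align}
\end{definition}

Condition \eqref{eq:unbiased} says that the sensor has a bounded left inverse, which is the usual revealing condition. It forces $\kappa\ge1$. The new requirement is \eqref{eq:positive}. For a sensor that is read twice, we apply a left inverse to each output and multiply the results. The mean of this product is a square under any sensor, so \eqref{eq:positive} holds.

\head{Residual of a Model.}
Suppose the learner plays $\pi_g$ for some $g\in\cF$. Set $U^g_{H+1}(\tau_H,s)=R(\tau_H)$. For $h=H,\dots,1$ and any $f\in\cF$, define
\begin{align*}
Q_h^{f,g}(\tau_{h-1},x)&=\sum_{o,a,s'}\OO_{f,h}(o|x)\,\pi_{g,h}(a|\tau_{h-1},o)\,\PP_{f,h}(s'|x,a)\,U^g_{h+1}\big((\tau_{h-1},o,a),s'\big),\\
U_h^g(\tau_{h-1},s)&=\min_{b\in\cB}Q_h^{g,g}\big(\tau_{h-1},(s,b)\big),
\end{align*}
where $\OO_{f,h}(o|x)$ is the probability that $\psi(y_h)=o$. Let $Q_0^{f,g}=\sum_s\mu_f(s)U_1^g(\emptyset,s)$. Against the fixed policy $\pi_g$ the opponent faces a Markov decision process with state $(\tau_{h-1},s_h)$. Backward induction therefore gives $Q_0^{g,g}=V_g^*$. The \emph{residual} of $f$ on an episode played with $\pi_g$ is
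\begin{equation}\label{eq:residual}
\ell(f;g,\cD)=Q_0^{f,g}-R(\tau_H)+\sum_{h=1}^H\sum_{x=(s,b)}L_{f,h}(x,y_h)\Big[Q_h^{f,g}(\tau_{h-1},x)-U_h^g(\tau_{h-1},s)\Big].
\end{equation}
The learner can compute it, and $|\ell|\le 1+H\kappa\le M:=2H\kappa$.

For $f=g$ the bracket is nonnegative. It is the gift that the opponent makes, according to $g$, by playing $b$ in state $s$. So $\ell(g;g,\cD)$ is the payoff promised by $g$, plus the decoded gifts, minus the payoff received.

\head{Posterior Sampling.}
Algorithm~\ref{alg:main} runs in epochs. In epoch $k$ it samples a model $f^k$ and plays $\pi_{f^k}$ for some number $m_k$ of episodes. With $\cD^{k,i}$ the data from the $i$-th of these episodes, put
\begin{equation}\label{eq:z}
\hat z_{k,m}(f)=\frac1{2M\sqrt m}\sum_{i=1}^m\ell(f;f^k,\cD^{k,i}),\qquad
\cL_k(f)=\sum_{j<k}\hat z_{j,m_j}(f)^2 .
\end{equation}
Given a prior $p^0$, the sampling distribution is
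\begin{equation}\label{eq:posterior}
p^k(\mathrm df)=C_k^{-1}\exp\big[\gamma V_f^*-\cL_k(f)\big]\,p^0(\mathrm df),
\end{equation}
where $C_k$ is the normalizing constant. The term $\gamma V_f^*$ supplies optimism, and $-\cL_k$ takes the place of the log-likelihood. An epoch ends when the residual of the sampled model becomes significantly positive.

\begin{algorithm}[t]
\caption{Model-Based Posterior Sampling against an Informed Opponent}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} class $\cF$ with its decoders, prior $p^0$, $\gamma$, and $T$. Let $\iota=\log(2T)$.
\For{$k=1,2,\dots$, halting as soon as $T$ episodes have been played}
\State Draw $f^k\sim p^k$ as in \eqref{eq:posterior}
\State Set $\Phi_k=\max\{1,\ 1+2(\gamma V_{f^k}^*-\log C_k)+2(k+1)\iota\}$ and $m=0$
\Repeat
\State Increase $m$ by one, play $\pi_{f^k}$ for one episode, and record $\cD^{k,m}$
\Until{$\hat z_{k,m}(f^k)>\sqrt{\Phi_k}+\sqrt{3\iota}$}
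\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

The class enters the bound through $\kappa$ and through the prior mass near the true model.

\begin{definition}[Prior Mass near the True Model]\label{def:omega}
Let $\cF_T$ be the set of $f\in\cF$ for which each distribution $\mu_f$, $\PP_{f,h}(\cdot|x,a)$ and $\OO_{f,h}(\cdot|x)$ is within total variation distance $1/(6HT)$ of its counterpart in $f^*$. We write $\omega$ for any known upper bound on $-\log p^0(\cF_T)$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose $\cF$ has positive decoders of norm $\kappa$. Let
\[
d=3HS^2AB|\cO|,\qquad K=1+d\log_2(1+dT),\qquad\beta=2\omega+2+6(K+1)\iota,
\]
and $\gamma=\sqrt{\beta T/K}/(2M)$. Against every opponent, Algorithm~\ref{alg:main} satisfies
\[
\EE[\reg(T)]\le 8H\kappa\sqrt{\beta KT}+K+2=\tilde O\big(H\kappa\sqrt{d(d+\omega)T}\big).
\]
With probability at least $1-1/T$ it uses at most $K$ epochs.
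\end{theorem}

The bound does not depend on the size of $\cY$, on the number of histories, or on any measure of the complexity of the opponent's policies. For the full tabular class it gives the following.

\begin{corollary}[Two Readings]\label{cor:two}
Let $\mu$, $\PP$ and the sensor all be unknown. Suppose the sensor has $O$ output symbols, is $\alpha$-weakly revealing, and is read twice, with $\psi$ the identity. With either public or hidden actions, there is a choice of $\cF$ and $p^0$, depending only on $S,A,B,O,H,\alpha$, for which Algorithm~\ref{alg:main} has
\[
\EE[\reg(T)]=\tilde O\big(H^2S^2AB^2O^2\alpha^{-2}\sqrt T\big).
\]
\end{corollary}

The order $\sqrt T$ is optimal, since two-armed bandits are a special case. We have not optimized the other exponents.

\begin{remark}[Two Readings Do Not Identify the Game]
Take $H=1$, two states, and a binary sensor that outputs $1$ with probability $q_s$ in state $s$. In one model $q_s$ equals $1/4$ or $3/4$ with probability $1/2$ each. In another it equals $0$ or $5/8$ with probabilities $1/5$ and $4/5$. Both have $\EE q_s=1/2$ and $\EE q_s^2=5/16$, so the pair of outputs has the same law. Let the opponent publicly guess the first output, and pay the learner $1$ for a wrong guess. The Nash values are $1/4$ and $3/10$, yet an opponent who guesses by a coin flip produces identically distributed data in the two models.
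\end{remark}

\begin{remark}[Private Information on Both Sides]
The learner may also hold private cards that the opponent never sees. Suppose they are dealt from known distributions, independently of the hidden process given her history, and affect only her choices and her payoff. Averaging over the cards turns a strategy into a policy $\pi$ and a payoff function $R^\pi(\tau_H)$, neither of which depends on $f$ or $\nu$. Our proofs never use that $R$ is the same for all policies, so Theorem~\ref{thm:main} applies to the Nash value of this two-sided game.
\end{remark}

\section{Lower Bounds against an Informed Opponent}\label{sec:lower}

One reading is enough when the players share their observations \citep{qiu2023}. The next theorem shows that this fails against an informed opponent, and that the timing of the readings matters.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ there are two families of $2^n$ games with public actions, $H=n+3$, $A=2$, $B=3$, and at most a constant times $n$ states and sensor outputs. The sensor is $\alpha$-weakly revealing with $\alpha=1/(1344(n+2))$ and is read once, and the payoff is shown by the last reading. Moreover:
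\begin{itemize}\itemsep0pt
\item[(a)] In the first family only the sensor is unknown.
\item[(b)] In the second family only the transitions are unknown, but the opponent is allowed to see the current sensor output before it moves.
\end{itemize}
For either family and every algorithm, some game in the family and some opponent give
\[
\EE[\reg(T)]\ge\tfrac1{128}\min\big\{T,\lfloor e^{n/18}/256\rfloor\big\}.
\]
Part (b) remains true, with $\alpha$ halved, if the sensor is read twice and the opponent sees both outputs.
\end{theorem}

Part (a) rules out every bound of the form $\mathrm{poly}(S,A,B,O,H,1/\alpha)\,T^{1-c}$ with a constant $c>0$. By Corollary~\ref{cor:two}, a second reading of the same sensor makes such a bound hold with $c=1/2$.

An actual opponent may see less than the state. Theorem~\ref{thm:main} still applies to it, but one might hope to reach the larger Nash value that reflects its ignorance. This is impossible when the opponent's sensor is unknown.

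\begin{proposition}\label{prop:benchmark}
Consider games in which the learner knows the transitions and sees all states and actions, while the opponent sees the state through a private sensor unknown to the learner. There is a family of such games with $S=4$, $A=B=2$ and $H=n+1$ on which every algorithm has worst-case expected regret at least $\frac14\min\{T,2^{n-1}\}$ against their Nash value.
\end{proposition}

\section{Theoretical Analysis}\label{sec:analysis}

\head{Examples.}
The following classes have positive decoders, with public or hidden actions and with arbitrary unknown transitions. The constructions are in Appendix~\ref{app:decoders}.
\begin{itemize}\itemsep0pt
\item \textbf{Two readings.} An unknown $\alpha$-weakly revealing sensor that is read twice has $\kappa=\alpha^{-2}$.
\item \textbf{Known sensor.} A known $\alpha$-weakly revealing sensor that is read once has $\kappa=\sqrt{|\cZ|}/\alpha$.
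\item \textbf{Fog of war.} Suppose each input has a set of outputs that it produces with probability at least $\alpha$ and that no other input produces. The sets, their probabilities and the rest of the sensor may be unknown. Then $\kappa=1/\alpha$. The decodable sensors of \citet{qiu2023} are the case $\alpha=1$.
\item \textbf{Gaussian sensor.} Suppose the output is Gaussian with identity covariance, in any dimension, and the unknown means are at pairwise distance at least $4\sqrt{\log(4|\cZ|)}$. One reading gives $\kappa=4$.
\end{itemize}

\head{Discussion of $\omega$.}
For a finite class with the uniform prior, one can take $\omega=\log|\cF|$. For the class in Corollary~\ref{cor:two}, a uniform prior on the parameters gives $\omega=\tilde O(HS^2AB+HSBO)$, as shown in Appendix~\ref{app:omega}.

\head{Proof Sketch of Theorem~\ref{thm:main}.}
Lemma~\ref{lem:residual} shows that, for any opponent policy $\nu$,
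\[
V_g^*-V_{f^*}^{\pi_g,\nu}\le\EE\,\ell(g;g,\cD),\qquad
\EE\,\ell(f;g,\cD)=\langle W(f),X(g,\nu)\rangle,\qquad W(f^*)=0,
\]
with vectors in $\RR^d$. The first relation is the only use of \eqref{eq:positive}. It says that a wrong model cannot explain away a shortfall in payoff by decoding negative gifts. Hence a shortfall always violates a linear equation that the true model satisfies and that can be tested on all models at once. The stopping rule ensures that each epoch contributes an equation that is far from being implied by the earlier ones. A determinant argument then limits the number of epochs to $K$, and the regret of an epoch is controlled by the square root of its length. The details are in Appendices~\ref{app:lemmas} and~\ref{app:main}.

\head{Proof Sketch of Theorem~\ref{thm:lower}.}
The learner's first $n$ actions specify a challenge $v\in\{\pm1\}^n$. The opponent must then make its public action correlate with a noisy symbol in a pattern given by $v$. The noise is stronger in one unknown direction $\theta$, so the opponent cannot meet the challenge $v=\theta$, and this raises the Nash value. It can meet exactly every challenge that is weakly correlated with $\theta$. The data from such an episode do not depend on $\theta$, so the learner has to search exponentially many challenges. See Appendix~\ref{app:lower}.

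\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Construction of Positive Decoders}\label{app:decoders}

We fix $f$ and $h$, and construct $L(\zeta,y)$ for sensor inputs $\zeta\in\cZ$. With public actions, the decoder of $(s,b)$ is $L(s,\cdot)$ times the indicator that the displayed action equals $b$. This preserves \eqref{eq:unbiased}, \eqref{eq:positive} and the norm.

\head{Two Readings.}
Let $J$ be the pseudoinverse of $\OO^0_{f,h}$, so that $J\OO^0_{f,h}=I$ and $\|J\|_2\le1/\alpha$. For the pair of outputs $(o',o'')$, set
\[
L\big(\zeta,(o',o'')\big)=J(\zeta,o')\,J(\zeta,o'').
\]
Each column of $J$ has Euclidean norm at most $1/\alpha$, so Cauchy--Schwarz gives $\kappa=\alpha^{-2}$. In any model $f'$ the two outputs are independent and identically distributed given the input $\zeta$. The mean of $L(\zeta',\cdot)$ is therefore $[(J\OO^0_{f',h})(\zeta',\zeta)]^2$. This is nonnegative, and it equals $\one\{\zeta'=\zeta\}$ when $f'=f$.

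\head{Known Sensor.}
Take $L=J$. Its columns have $\ell_1$ norm at most $\sqrt{|\cZ|}/\alpha$. All models share the sensor, so \eqref{eq:unbiased} implies \eqref{eq:positive}.

\head{Fog of War.}
Let $\cY_\zeta$ be the set of outputs exclusive to $\zeta$ in model $f$. After removing null sets these are disjoint. Take $L(\zeta,y)=\one\{y\in\cY_\zeta\}/\OO_{f,h}(\cY_\zeta|\zeta)$. It satisfies \eqref{eq:unbiased}, has norm at most $1/\alpha$, and is pointwise nonnegative.

\head{Gaussian Sensor.}
We use a standard splitting device; see \citet{leiner2021}. If $y\sim N(w,I)$ and $\xi\sim N(0,I)$ are independent, then $y+\xi$ and $y-\xi$ are independent with law $N(w,2I)$.

Let $c(y)\in\cZ$ be the input whose mean in model $f$ is nearest to $y$. Let $G$ be the column-stochastic confusion matrix of this rule under the means of $f$ and covariance $2I$. If the means are $\delta$-separated, the rule errs with probability at most $|\cZ|e^{-\delta^2/16}\le1/4$. Hence $\|I-G\|_{1\to1}\le1/2$ and $\|G^{-1}\|_{1\to1}\le2$. Set
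\[
L(\zeta,y)=\EE_\xi\big[G^{-1}(\zeta,c(y+\xi))\,G^{-1}(\zeta,c(y-\xi))\big].
\]
Its norm is at most $4$. Its mean under any $N(w,I)$ is a square, and under the sensor of $f$ this square is the required indicator.

\section{Computation of $\omega$ and Proof of Corollary~\ref{cor:two}}\label{app:omega}

The parameters $(\mu,\PP,\OO^0)$ range over a product $\Theta$ of simplices, of dimension $D\le S+HS^2AB+HSBO$. Let $\cF\subseteq\Theta$ consist of the models whose sensor is $\alpha/2$-weakly revealing. Let $p^0$ be the uniform distribution on $\Theta$ conditioned on $\cF$. Appendix~\ref{app:decoders} gives $\kappa=4\alpha^{-2}$.

Let $\varepsilon=\min\{1/(12HT),\ \alpha/(4\sqrt{SB})\}$. The set $(1-\varepsilon)f^*+\varepsilon\Theta$ has uniform measure $\varepsilon^D$. A column-stochastic matrix with at most $SB$ columns has spectral norm at most $\sqrt{SB}$. So the smallest singular value of each sensor in this set is at least $(1-\varepsilon)\alpha-\varepsilon\sqrt{SB}\ge\alpha/2$. Each parameter distribution is within total variation distance $\varepsilon$ of the truth, and the law of a pair of outputs is within $2\varepsilon$. The set is thus contained in $\cF_T$, and we can take $\omega=D\log(1/\varepsilon)$.

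Since $|\cO|\le O^2B$, both $d$ and $\omega$ are $\tilde O(HS^2AB^2O^2)$. Theorem~\ref{thm:main} now gives the corollary. \qed

\section{Technical Lemmas for the Main Theorem}\label{app:lemmas}

Write $\EE_f^{g,\nu}$ for expectation over one episode of model $f$ under the policies $(\pi_g,\nu)$. Let $e(f;g,\nu)=\EE_{f^*}^{g,\nu}\ell(f;g,\cD)$.

\begin{lemma}\label{lem:residual}
For all $f,g\in\cF$ and every opponent policy $\nu$, the following hold.
\begin{itemize}\itemsep0pt
\item[(i)] $V_g^*-V_{f^*}^{\pi_g,\nu}\le e(g;g,\nu)$.
\item[(ii)] $\EE_f^{g,\nu}\ell(f;g,\cD)=0$.
\item[(iii)] $e(f;g,\nu)=\langle W(f),X(g,\nu)\rangle$ for vectors in $\RR^d$ with $\|W(f)\|_2^2\le4\kappa^2d$ and $\|X(g,\nu)\|_2^2\le d$.
\item[(iv)] If $f\in\cF_T$, then $|V_f^*-V^*_{f^*}|\le1/(2T)$ and $|e(f;g,\nu)|\le M/T$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma_{f,h}(x',x)=\int L_{f,h}(x',y)\,\OO_{f^*,h}(\mathrm dy|x)$, so that $\sum_{x'}|\Gamma_{f,h}(x',x)|\le\kappa$. The reading is drawn after $b_h$ is chosen. Its conditional law given $(\tau_{h-1},x_h)$ is therefore $\OO_{f^*,h}(\cdot|x_h)$, whatever $\nu$ is. Hence, for any function $F$,
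\begin{equation}\label{eq:decode}
\EE_{f^*}^{g,\nu}\Big[\sum_{x'}L_{f,h}(x',y_h)F(\tau_{h-1},x')\Big]
=\EE_{f^*}^{g,\nu}\Big[\sum_{x'}\Gamma_{f,h}(x',x_h)F(\tau_{h-1},x')\Big].
\end{equation}

(i) For $f=g$, the brackets in \eqref{eq:residual} are nonnegative by the definition of $U_h^g$, and $\Gamma_{g,h}\ge0$ by \eqref{eq:positive}. By \eqref{eq:decode}, the double sum in \eqref{eq:residual} has nonnegative mean. The other two terms have mean $V_g^*-V_{f^*}^{\pi_g,\nu}$.

(ii) Apply \eqref{eq:decode} with $f$ in the role of the true model. By \eqref{eq:unbiased}, the $h$-th term of the double sum has mean
\[
\EE_f^{g,\nu}\big[Q_h^{f,g}(\tau_{h-1},x_h)-U_h^g(\tau_{h-1},s_h)\big]
=\EE_f^{g,\nu}\big[U_{h+1}^g(\tau_h,s_{h+1})-U_h^g(\tau_{h-1},s_h)\big].
\]
The sum over $h$ telescopes to $\EE_f^{g,\nu}R(\tau_H)-Q_0^{f,g}$, which cancels the other two terms.

(iii) Define vectors $\vartheta(f)$ and $X(g,\nu)$ with three blocks of coordinates:
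\[
\begin{array}{lll}
\text{index}&\vartheta(f)&X(g,\nu)\\[3pt]
s&\mu_f(s)&U_1^g(\emptyset,s)\\[3pt]
(h,x,s)&\sum_b\Gamma_{f,h}((s,b),x)&-\EE_{f^*}^{g,\nu}\big[\one\{x_h=x\}U_h^g(\tau_{h-1},s)\big]\\[3pt]
(h,x,o,a,s)&\sum_{x'}\Gamma_{f,h}(x',x)\OO_{f,h}(o|x')\PP_{f,h}(s|x',a)&\EE_{f^*}^{g,\nu}\big[\one\{x_h=x\}F_{h,o,a,s}(\tau_{h-1})\big]
\end{array}
\]
Here $F_{h,o,a,s}(\tau)=\pi_{g,h}(a|\tau,o)\,U_{h+1}^g((\tau,o,a),s)$. There are $S+HS^2B+HS^2AB|\cO|\le d$ coordinates, and we pad with zeros. The coordinates of $\vartheta(f)$ lie in $[-\kappa,\kappa]$ and those of $X(g,\nu)$ lie in $[-1,1]$. Expanding \eqref{eq:residual} with \eqref{eq:decode} gives
\[
e(f;g,\nu)=\langle\vartheta(f),X(g,\nu)\rangle-V_{f^*}^{\pi_g,\nu}.
\]
By (ii) this vanishes at $f=f^*$. So the claim holds with $W(f)=\vartheta(f)-\vartheta(f^*)$.

(iv) An episode involves $2H+1$ draws from the model. Coupling them one at a time shows that, under any policies, the laws of the whole episode in $f$ and $f^*$ are within total variation distance $(2H+1)/(6HT)\le1/(2T)$. This gives the first claim. The second follows from (ii) and $|\ell|\le M$.
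\end{proof}

Let $\nu^{k,i}$ be the opponent's policy in the $i$-th episode of epoch $k$. Define
\[
z_{k,m}(f)=\frac1{2M\sqrt m}\sum_{i=1}^m e(f;f^k,\nu^{k,i}),\qquad
N_k(f)=\max_{1\le m\le m_k}\big(\hat z_{k,m}(f)-z_{k,m}(f)\big)^2,
\]
with $N_k=0$ if epoch $k$ never starts. Abbreviate $z_k=z_{k,m_k}$. Let $\tilde p$ be $p^0$ conditioned on $\cF_T$.

\begin{lemma}\label{lem:noise}
With probability at least $1-1/T$, every epoch $k$ that starts satisfies
\begin{align}
N_k(f^k)&\le3\iota,\label{eq:E1}\\
\sum_{j<k}N_j(f^k)&\le\log\frac{\mathrm dp^k}{\mathrm dp^0}(f^k)+(k+1)\iota,\label{eq:E2}\\
\int\sum_{j<k}N_j(f)\,\tilde p(\mathrm df)&\le(k+1)\iota.\label{eq:E3}
\end{align}
\end{lemma}

\begin{proof}
Condition on everything up to and including the draw of $f^j$, and let $f$ be determined by this information. The differences $\ell(f;f^j,\cD^{j,i})-e(f;f^j,\nu^{j,i})$, extended by zeros after the epoch ends, form a martingale difference sequence. Each lies conditionally in an interval of length $2M$. By Hoeffding's lemma, the sum $\Xi_m$ of the first $m$ of them satisfies $\EE e^{\lambda\Xi_m}\le e^{\lambda^2mM^2/2}$ for all $\lambda$. With $\xi$ an independent standard normal variable,
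\[
\EE\exp\Big(\frac{\Xi_m^2}{4mM^2}\Big)=\EE\exp\Big(\frac{\xi\,\Xi_m}{M\sqrt{2m}}\Big)\le\EE e^{\xi^2/4}=\sqrt2.
\]
Summing over $m\le T$ shows that the conditional expectation of $e^{N_j(f)}$ is at most $2T=e^\iota$. Taking $j=k$ and $f=f^k$, Markov's inequality bounds the failure probability of \eqref{eq:E1} by $e^{-2\iota}$.

For fixed $f$, iterating the conditional bound gives $\EE\exp(\sum_{j<k}N_j(f))\le e^{(k-1)\iota}$. Since $f^k\sim p^k$ given the past,
\[
\EE\Big[\one\{\text{epoch $k$ starts}\}\,\frac{\mathrm dp^0}{\mathrm dp^k}(f^k)\,e^{\sum_{j<k}N_j(f^k)}\Big]
\le\int\EE\,e^{\sum_{j<k}N_j(f)}\,p^0(\mathrm df)\le e^{(k-1)\iota}.
\]
By Jensen's inequality, the exponential of the left side of \eqref{eq:E3} also has mean at most $e^{(k-1)\iota}$. So \eqref{eq:E2} and \eqref{eq:E3} each fail with probability at most $e^{-2\iota}=1/(4T^2)$. A union bound over the three events and $k\le T$ finishes the proof.
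\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on the event of Lemma~\ref{lem:noise}. Its complement contributes at most $1$ to the expected regret. Put
\[
\Delta_k=V^*_{f^*}-\frac1{2T}-V_{f^k}^*,\qquad
G_k=\gamma V_{f^k}^*-\log C_k=\cL_k(f^k)+\log\frac{\mathrm dp^k}{\mathrm dp^0}(f^k).
\]

\head{Lower Bound on $\Phi_k$.}
We have $z_j(f)^2\le2\hat z_{j,m_j}(f)^2+2N_j(f)$. Together with \eqref{eq:E2}, this gives
\begin{equation}\label{eq:philower}
1+\sum_{j<k}z_j(f^k)^2\le1+2G_k+2(k+1)\iota=\Phi_k.
\end{equation}
The last equality holds because the middle expression has just been shown to be at least $1$.

\head{Upper Bound on $\Phi_k$.}
For $f\in\cF_T$, Lemma~\ref{lem:residual}(iv) gives $\sum_jz_j(f)^2\le\sum_jm_j/(4T^2)\le1/4$. Hence $\cL_k(f)\le\frac12+2\sum_{j<k}N_j(f)$. Restricting the integral that defines $C_k$ to $\cF_T$, and using Jensen's inequality and \eqref{eq:E3},
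\[
\log C_k\ge-\omega+\int\big[\gamma V_f^*-\cL_k(f)\big]\tilde p(\mathrm df)
\ge-\omega+\gamma\Big(V^*_{f^*}-\frac1{2T}\Big)-\frac12-2(k+1)\iota .
\]
It follows that
\begin{equation}\label{eq:phiupper}
\Phi_k\le-2\gamma\Delta_k+2\omega+2+6(k+1)\iota .
\end{equation}

\head{Number of Epochs.}
Define
\[
Y_j=\frac1{2M\sqrt{m_j}}\sum_{i=1}^{m_j}X(f^j,\nu^{j,i}),\qquad
\Sigma_k=\frac{I}{4\kappa^2d}+\sum_{j<k}Y_jY_j^\top .
\]
By Lemma~\ref{lem:residual}(iii), $z_j(f)=\langle W(f),Y_j\rangle$ and $\|Y_j\|_2^2\le m_jd/(4M^2)$. By \eqref{eq:philower}, $\|W(f^k)\|_{\Sigma_k}^2\le\Phi_k$.

Suppose epoch $k$ ends by the stopping rule. Then \eqref{eq:E1} and Cauchy--Schwarz give
\[
\sqrt{\Phi_k}<z_k(f^k)\le\|W(f^k)\|_{\Sigma_k}\|Y_k\|_{\Sigma_k^{-1}}\le\sqrt{\Phi_k}\,\|Y_k\|_{\Sigma_k^{-1}}.
\]
Thus $\det\Sigma_{k+1}=(1+\|Y_k\|^2_{\Sigma_k^{-1}})\det\Sigma_k>2\det\Sigma_k$. If the first $k$ epochs end in this way, the arithmetic--geometric mean inequality for the eigenvalues gives
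\[
2^k\le\frac{\det\Sigma_{k+1}}{\det\Sigma_1}\le\Big(1+4\kappa^2\sum_{j\le k}\|Y_j\|_2^2\Big)^d\le(1+dT)^d.
\]
Every epoch except possibly the last ends by the stopping rule, so there are at most $K$ epochs. In particular, \eqref{eq:phiupper} yields $\Delta_k\le(\beta-\Phi_k)/(2\gamma)$ for every epoch.

\head{Regret of One Epoch.}
The last episode of epoch $k$ has regret at most $1$. Let $m=m_k-1$ and suppose $m\ge1$. The stopping rule did not fire at $m$, so $z_{k,m}(f^k)\le\sqrt{\Phi_k}+2\sqrt{3\iota}$ by \eqref{eq:E1}. By Lemma~\ref{lem:residual}(i), the regret of the first $m$ episodes is at most
\begin{align*}
\frac m{2T}+m\Delta_k+2M\sqrt m\,z_{k,m}(f^k)
&\le\frac m{2T}+\frac{m(\beta-\Phi_k)}{2\gamma}+2M\sqrt{m\Phi_k}+4M\sqrt{3\iota m}\\
&\le\frac m{2T}+\frac{m\beta}{2\gamma}+2\gamma M^2+4M\sqrt{3\iota m}.
\end{align*}
The second line uses $2M\sqrt{m\Phi_k}\le m\Phi_k/(2\gamma)+2\gamma M^2$. The final bound is trivially valid for $m=0$.

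\head{Combining the Bounds.}
We sum over at most $K$ epochs and use $\sum_k\sqrt{m_k}\le\sqrt{KT}$ to obtain
\[
\reg(T)\le K+\frac12+\frac{T\beta}{2\gamma}+2\gamma M^2K+4M\sqrt{3\iota KT}.
\]
By the choice of $\gamma$, the two terms containing it sum to $2M\sqrt{\beta KT}$. The last term is at most $2M\sqrt{\beta KT}$ because $\beta\ge12\iota$. Adding the contribution of the failure event and substituting $M=2H\kappa$ proves the theorem. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\cU=[n]\times\{\pm1\}$. For $v\in\{\pm1\}^n$ define $\tilde v:\cU\to\{\pm1\}$ by $\tilde v(i,\sigma)=\sigma v_i$. The values of $\tilde v$ sum to zero. For $\theta\in\{\pm1\}^n$ and $u,c\in\cU$, let
\[
D_\theta(u,c)=\frac12\one\{u=c\}+\frac1{2n}\Big(\frac12-\frac38\tilde\theta(u)\tilde\theta(c)\Big).
\]
This matrix is symmetric and doubly stochastic, and its eigenvalues belong to $\{1,\frac12,\frac18\}$. With $r=\langle\theta,v\rangle/n$, direct multiplication gives $D_\theta\tilde v=\frac12\tilde v-\frac38r\tilde\theta$. Hence
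\begin{equation}\label{eq:mimic}
D_\theta\tilde\theta=\tfrac18\tilde\theta,\qquad
D_\theta\chi=\tfrac14\tilde v\quad\text{for}\quad\chi=\tfrac12\tilde v+\tfrac32r\tilde\theta .
\end{equation}
If $|r|\le1/3$, then $\|\chi\|_\infty\le1$.

\head{The Games.}
Each family is indexed by $\theta$. Let $\cA=\{\pm1\}$ and $\cB=\{-1,0,1\}$. The opponent's action matters only at step $n+1$. We describe the states used at each step, and pad to a common state space with unreachable, perfectly observed states.
\begin{itemize}\itemsep0pt
\item The initial state has one of two equally likely types, \emph{record} or \emph{card}. A record contains a uniform label $u=(i,\sigma)\in\cU$ and a register $\rho=0$. A card is initially empty.
\item In steps $1,\dots,n$ the learner plays $v_1,\dots,v_n$. In the transition from step $i$, the register of a record with label $u=(i,\sigma)$ is set to a random sign with mean $\tilde v(u)/4$. In the transition from step $n$, a card receives a uniform face $c\in\cU$.
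\item At step $n+1$ the opponent plays $b$. It \emph{forfeits} if $b=0$, or if the state is a record and $b\ne\rho$. After $b$ is chosen a symbol $u'$ is produced. It equals $u$ for a record and is drawn from $D_\theta(\cdot,c)$ for a card. The next state keeps only the type and whether there was a forfeit.
\item At step $n+2$ the learner guesses the type. The final state is her payoff, which is $1$ if the guess is right or there was a forfeit, and $0$ otherwise. It is observed exactly at step $n+3$.
\end{itemize}
Let $\eta=1/(64(n+2))$. At each step $h\le n+2$ an independent \emph{flash} occurs with probability $\eta$. The sensor outputs the state on a flash and a blank otherwise, with the following changes.
\begin{itemize}\itemsep0pt
\item[(a)] In the first family the sensor produces $u'$. At step $n+1$ a card outputs $u'$ whether or not there is a flash. A record outputs its state on a flash and $u'$ otherwise.
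\item[(b)] In the second family the transition produces $u'$, and replaces it by a fixed extra symbol if $b=0$. The result is also stored in the state at step $n+2$, where the sensor outputs it in place of the blank.
\end{itemize}
Thus $\theta$ enters only the sensor in (a), and only the transition in (b).

\head{The Revealing Condition.}
Apart from step $n+1$ in (a), each sensor matrix contains a diagonal submatrix with entries at least $\eta$ that covers all columns. Its smallest singular value is therefore at least $\eta$. At the exceptional step, the sensor maps a vector $(w_{\rm c},w_{\rm r})$ indexed by cards and records to
\[
\big(D_\theta w_{\rm c}+(1-\eta)Ew_{\rm r},\ \eta w_{\rm r}\big),
\]
where $E$ sums over $\rho\in\{\pm1\}$ and has norm $\sqrt2$. If this image has Euclidean norm at most $1$, then $\|w_{\rm r}\|_2\le1/\eta$ and $\|w_{\rm c}\|_2\le8(1+\sqrt2/\eta)\le20/\eta$. So the smallest singular value is at least $\eta/21=\alpha$.

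\head{The Nash Value.}
Let the learner play $v=\theta$ and guess ``record'' exactly when $b\,\tilde\theta(u')=1$. She knows $b$, and knows $u'$ whenever $b\ne0$. If $b=0$ she is paid $1$ regardless of her guess.

On a record her payoff is at least $\one\{\rho\,\tilde\theta(u)=1\}$, which has mean $5/8$. On a card with $b\ne0$, the symbol $u'$ is drawn after $b$ is chosen. By \eqref{eq:mimic}, $b\,\tilde\theta(u')$ then has conditional mean at most $1/8$, so she guesses correctly with probability at least $7/16$. Therefore
\begin{equation}\label{eq:value}
V_\theta^*\ge\tfrac12\big(\tfrac58+\tfrac7{16}\big)=\tfrac12+\tfrac1{32}.
\end{equation}
In (b) this guarantee also holds against opponents who see the current sensor output.

\head{The Opponent.}
Outside step $n+1$ the opponent plays a fixed action. At step $n+1$ it plays $b=\rho$ on a record. On a card with face $c$ it plays a random sign whose mean is $\chi(c)$, clipped to $[-1,1]$. In (b) it overrides this rule and plays $b=0$ whenever step $n+1$ has a flash.

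Suppose $|r|\le1/3$ and there is no override. By \eqref{eq:mimic} and double stochasticity, the pair $(u',b)$ on a card has law
\begin{equation}\label{eq:null}
\sum_{c\in\cU}\frac{D_\theta(u',c)}{2n}\cdot\frac{1+b\chi(c)}2=\frac{1+b\,\tilde v(u')/4}{4n},
\end{equation}
which does not involve $\theta$. In (a) the face is never displayed. In (b) it is displayed only on a flash, in which case it is uniform and $(u',b)$ is constant.

Define the \emph{null process} by drawing $(u',b)$ on a card from the right side of \eqref{eq:null} for every $v$, keeping the override in (b). This process does not depend on $\theta$. It gives the same probability as game $\theta$ to every transcript of the learner in which all episodes have $|r|\le1/3$.

In an episode of the null process, no flash occurs with probability at least $1-1/64$. Given that event, $v$ is independent of the initial state and there is no forfeit. The pair $(u',b)$ has law \eqref{eq:null} on a record as well as on a card. So the learner's view is independent of the type, and her guess is right with probability $1/2$. Her expected payoff in each episode is at most $\frac12+\frac1{64}$.

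\head{The Regret.}
Let $T\le T_0:=\lfloor e^{n/18}/256\rfloor$ and draw $\theta$ uniformly. In the null process the challenges are independent of $\theta$. By Hoeffding's inequality, some episode has $|r|>1/3$ with probability at most $2Te^{-n/18}\le1/128$. This bounds the total variation distance between the real and null transcripts, averaged over $\theta$. The expected total payoff, averaged over $\theta$, is thus at most $T(\frac12+\frac1{64}+\frac1{128})$. By \eqref{eq:value}, some $\theta$ has expected regret at least $T/128$.

For $T>T_0$, the opponent plays a best response to $\pi^t$ after episode $T_0$, so the remaining episodes have nonnegative regret.

For two readings in (b), halve $\eta$, give each reading its own flash, and let the opponent play $b=0$ if either reading at step $n+1$ has one. The probability of a flash somewhere in the episode is still at most $1/64$, and the argument is unchanged. \qed

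\subsection{Proof of Proposition~\ref{prop:benchmark}}

Fix $\theta\in\{\pm1\}^n$. The state consists of a uniform sign $\rho$, drawn at the start of the episode, and the learner's previous action, initially $1$. For $h\in[n]$, the opponent's private signal at step $h+1$ is $\rho$ if $a_h\ne\theta_h$ and is blank otherwise. Its signal at step $1$ is blank. At step $n+1$ the opponent guesses $\rho$, and the learner receives $1$ if the guess is wrong. Playing $\theta$ guarantees her $1/2$, and a uniform guess holds her to $1/2$, so the Nash value is $1/2$.

Let the opponent play a fixed action before step $n+1$, guess $\rho$ if it has seen it, and guess uniformly otherwise. Every episode then has nonnegative regret. Until the learner first plays $\theta$, her payoff is $0$ and the law of her data does not depend on $\theta$. For uniform $\theta$, she therefore plays it within $T'=\min\{T,2^{n-1}\}$ episodes with probability at most $T'/2^n\le1/2$. Her expected regret is at least $T'/4$. \qed

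\end{document}
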